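# Gradient and Trust Region Methods Find Spherical $t$-Designs of Nearly Optimal Size from Random Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spherical $t$-designs are computed by running a local method on the non-convex function $A_{N,t}$ and testing afterwards that the stationary point found is a design. We show that the outcome can be guaranteed in advance. From $N\ge Ct^d\log^{3d+14}(t/\delta)$ independent uniform points on $\mathbb S^d$, gradient descent converges to an exact $t$-design with probability at least $1-\delta$, and it reaches accuracy $\epsilon$ in $O(t^2\log(t/\epsilon))$ iterations. The number of points is optimal up to the logarithmic factor. The non-monotone trust region method with regularized Barzilai-Borwein step-size also converges to a design, for every choice of regularization parameters, if its radius is suitably bounded or it is preceded by $O(t^2\log t)$ gradient steps.

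**Keywords:** spherical design, trust region, regularized Barzilai-Borwein method, random initialization, global convergence

## 1 Introduction

Let $d,t\ge2$. We study the problem

$$\min_{X=(x_1,\dots,x_N)\in(\mathbb S^d)^N} f(X)=\tfrac12A_{N,t}(X),\qquad A_{N,t}(X)=\sum_{Y}\Big(\frac1N\sum_{i=1}^NY(x_i)\Big)^2, \tag{1}$$

where $Y$ runs over a basis of the real spherical harmonics of degrees $1,\dots,t$, orthonormal for the uniform probability measure $\omega$. The zeros of $A_{N,t}$ are the spherical $t$-designs.

Delsarte, Goethals and Seidel [1] showed that a design needs at least $ct^d$ points. Bondarenko, Radchenko and Viazovska [2] proved that $Ct^d$ points suffice, and the constant on $\mathbb S^2$ has recently been made explicit and small [3–5]. These existence proofs start from specially constructed point sets.

In practice, designs are found by applying a local method to (1). Sloan and Womersley [6] used a quasi-Newton method, Gräf and Potts [7] used Newton and conjugate gradient methods, and Xiao and An [8] used the Barzilai-Borwein (BB) method. Xu and An [9] proposed a non-monotone trust region method with regularized BB (RBB) step-size. They proved that its gradients satisfy $\liminf\|g_k\|=0$, and they computed designs up to $t=127$.

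A stationary point of (1) need not be a design. It is one if its mesh norm is below $1/(t+1)$ [6], or if the basis matrix of spherical harmonics has full row rank [8]. Xu and An therefore compute the smallest singular value of this matrix after each run, and every reported run passes the test. This raises a question. *Can one prove beforehand that the iterates keep the basis matrix well conditioned and converge to a design, without preparing the starting points?*

The usual argument for underdetermined least squares problems [10, 11] confines the iterates to a ball on which the Jacobian has a uniform lower bound. For (1), this ball has root-mean-square radius of order $t^{-1-d/2}$, while independent uniform points have $\mathbb EA_{N,t}\asymp t^d/N$. A direct application thus needs $N\gtrsim t^{2d+2}$, which is $t^6$ on $\mathbb S^2$. The function $A_{N,t}$ is also a squared maximum mean discrepancy, and gradient methods for such discrepancies are studied in [12–14]. To our knowledge, those results do not give an exact design with finitely many points.

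We answer the question with a nearly optimal number of points. Suppose that the starting points are independent and uniform, and that

$$N\ge C_1t^d\log^{3d+14}(t/\delta). \tag{2}$$

Then, with probability at least $1-\delta$, gradient descent converges to an exact design, and the basis matrix has condition number at most $3$ at every iterate (Theorem 3.1). The same holds for the method of [9], formulated on $(\mathbb S^d)^N$, with a bounded radius or after an initial phase of gradient steps (Theorem 3.2).

The main difficulty is to control the residual polynomial in the maximum norm, although the natural estimates for the iteration are in $L^2$. We expand the whole trajectory in powers of the initial sampling error. Each term has a rotation invariant law, so its second moment at a point equals its expected squared $L^2$ norm. Hypercontractivity then gives uniform bounds at a logarithmic cost.

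Related devices are familiar from differential equations with random data [15, 16]. Our moment inequality is a variant of those of Bonami [17] and Keevash et al. [18], and the treatment of the non-monotone rule follows the idea of Grippo et al. [19].

Section 2 states the methods, Section 3 contains the convergence analysis, and Section 4 discusses what remains open.

## 2 Trust region method with RBB step-size on the sphere

### 2.1 Notation

Let $\mathbb P_n$ be the space of polynomials of degree at most $n$ on $\mathbb S^d$, and let $D_n\le Cn^d$ be its dimension. Let $\mathbb P_n^0$ be its subspace of mean zero. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ refer to $L^2(\omega)$. The orthogonal projection $\Pi_n$ onto $\mathbb P_n$ is also applied to measures, and $\Pi=\Pi_t$. We write $\nabla$ for the spherical gradient and $\mathcal L$ for the Laplace-Beltrami operator with eigenvalues $\lambda_n=n(n+d-1)$.

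For $\psi\in\mathbb P_n$, the Cartesian components of $\nabla\psi$ lie in $\mathbb P_{n+1}$, and we have the standard inequalities

$$\|\psi\|_\infty\le D_n^{1/2}\|\psi\|_2,\qquad\|\nabla\psi\|_\infty\le n\|\psi\|_\infty,\qquad\|\nabla\psi\|_2^2\le\lambda_n\|\psi\|_2^2. \tag{3}$$

Also $\|\nabla\psi\|_2^2\ge d\|\psi\|_2^2$ on $\mathbb P_n^0$. Bernstein's inequality on great circles gives

$$\begin{aligned}|\psi(y)-\psi(x)|&\le Cn\|\psi\|_\infty|y-x|,\\ |\psi(y)-\psi(x)-\nabla\psi(x)\cdot(y-x)|&\le Cn^2\|\psi\|_\infty|y-x|^2.\end{aligned} \tag{4}$$

The exponential map is $\exp_xv=x+v+\mathcal E(x,v)$, where $\mathcal E(x,v)=(\cos|v|-1)x+(\sin|v|/|v|-1)v$. It satisfies $|\exp_xv-x|\le|v|$ and

$$|\mathcal E(x,v)|\le|v|^2,\qquad|\mathcal E(x,v)-\mathcal E(x',v')|\le2\max\{|v|,|v'|\}\,(|x-x'|+|v-v'|). \tag{5}$$

It acts on configurations point by point.

On $(\mathbb R^{d+1})^N$ we use the inner product $(v,v')=N^{-1}\sum_iv_i\cdot v_i'$ and its norm $\|\cdot\|$. Let $\mu_X$ be the empirical measure of $X$, and put

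$$p_X=\Pi(\mu_X-\omega),\qquad G_X\psi=(\nabla\psi(x_i))_{i=1}^N\quad(\psi\in\mathbb P_t^0).$$

Then $A_{N,t}(X)=\|p_X\|_2^2$, and the Riemannian gradient of $f$ is $g(X)=G_Xp_X$.

For $\beta>0$, let $\mathcal G_\beta$ be the closed set of configurations $X$ such that

$$\|p_X\|_\infty\le\beta\quad\text{and}\quad\big|\|\psi\|_{L^2(\mu_X)}-\|\psi\|_2\big|\le\beta\|\psi\|_2\ \text{ for all }\psi\in\mathbb P_{t+1}.$$

On $\mathcal G_{1/2}$, the basis matrices of degrees $t$ and $t+1$ have full row rank, with all singular values in $[\frac12\sqrt N,\frac32\sqrt N]$.

### 2.2 The methods

By gradient descent we mean the iteration

$$X_{k+1}=\exp_{X_k}(-h\,g(X_k)),\qquad h=1/(2\lambda_t). \tag{6}$$

The trust region method minimizes the model $(g_k,s)+\frac12\alpha_k\|s\|^2$ over tangent vectors with $\|s\|\le\Delta_k$, where $g_k=g(X_k)$. Its fixed parameters are an integer $M\ge0$, a safeguard $\underline\alpha\in(0,1]$, and

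$$0<\eta_4<\eta_1<\eta_2<1<\eta_3,\qquad0<\gamma_4<\gamma_1<1<\gamma_3<\gamma_2.$$

**Algorithm 1.** Given $X_0$ and a maximal radius $\bar\Delta\in(0,\infty]$, set $\Delta_0=\min\{1,\bar\Delta\}$. For $k=0,1,\dots$, while $g_k\ne0$:

1. Choose $\alpha_k\in[\underline\alpha,\,t^2/\underline\alpha]$. Set $h_k=\min\{1/\alpha_k,\Delta_k/\|g_k\|\}$ and $s_k=-h_kg_k$.
2. With $F_k=\max_{0\le j\le\min\{M,k\}}f(X_{k-j})$, compute
$$\rho_k=\frac{F_k-f(\exp_{X_k}s_k)}{\mathrm{Pred}_k},\qquad\mathrm{Pred}_k=\big(1-\tfrac12\alpha_kh_k\big)h_k\|g_k\|^2.$$
3. If $\rho_k\ge\eta_1$, accept the step and set $X_{k+1}=\exp_{X_k}s_k$. Otherwise set $X_{k+1}=X_k$.
4. Set $\Delta_{k+1}=\min\{\bar\Delta,\gamma\Delta_k\}$. Here $\gamma=\gamma_4,\gamma_1,1,\gamma_2,\gamma_3$ according as $\rho_k$ lies in $(-\infty,\eta_4)$, $[\eta_4,\eta_1)$, $[\eta_1,\eta_2)$, $[\eta_2,\eta_3)$, $[\eta_3,\infty)$.

**Remark 1.** The method of [9] has $\bar\Delta=\infty$. It obtains $\alpha_k$ by alternating and truncating the first BB scalar and RBB scalars

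$$\frac{(s,y)+\tau_k(y,y)}{(s,s)+\tau_k(s,y)},\qquad\tau_k=\Delta_k^{-1}\ \text{ or }\ e^{-\Delta_k},$$

where $s$ and $y$ are the last differences of iterates and gradients. We use only the bounds in Step 1, so every rule for $\tau_k$ is covered.

Constants $c,C>0$ depend only on $d$ and the fixed parameters, and may change from line to line. If the algorithm stops, we extend its sequence as a constant. A run is *successful* if its iterates lie in $\mathcal G_{1/2}$, converge to a $t$-design, and satisfy

$$A_{N,t}(X_k)\le\epsilon\quad\text{whenever}\quad0<\epsilon\le\tfrac12,\quad k\ge C\big(\Delta_0^{-1}+t^2\log(1/\epsilon)\big). \tag{7}$$

## 3 Convergence analysis

**Assumption 3.1.** The points of $X_0$ are independent with law $\omega$, and (2) holds with $0<\delta\le1/2$ and a sufficiently large constant $C_1$.

Section 3.1 is deterministic and does not use this assumption. The named constants are chosen in the order $c_1,c_0,C_0,C_1$.

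### 3.1 Well-conditioned configurations

Put $\varrho=t^{-1-d/2}$.

**Lemma 3.1.** *Let $X\in\mathcal G_\beta$ with $\beta\le1/2$, and let $Y$ be a configuration with $\|Y-X\|\le\varrho$.*

(i) *The spectrum of $G_X^*G_X$ lies in $[\frac12,\frac94\lambda_t]$. In particular, $f(X)\le\|g(X)\|^2\le Ct^2f(X)$.*

(ii) *$\|p_Y-p_X-G_X^*(Y-X)\|_2\le Ct^{2+d/2}\|Y-X\|^2$ and $\|p_Y-p_X\|_2\le Ct\|Y-X\|$.*

(iii) *$Y\in\mathcal G_{\beta+C\|Y-X\|/\varrho}$ and $\|g(Y)-g(X)\|\le Ct^2\|Y-X\|$.*

(iv) *If $v$ is tangent at $X$ and $\|v\|\le\varrho$, then $f(\exp_Xv)\le f(X)+(g(X),v)+Ct^2\|v\|^2$.*

*Proof.* For (i), apply the definition of $\mathcal G_{1/2}$ to the components of $\nabla\psi$.

For $\psi\in\mathbb P_t^0$ we have $\langle p_Y-p_X,\psi\rangle=N^{-1}\sum_i(\psi(y_i)-\psi(x_i))$. Hence (3) and (4) give the first bound in (ii), and (i) gives the second.

By (3), (4) and (ii), both $\|p_Y-p_X\|_\infty$ and $|\|\psi\|_{L^2(\mu_Y)}-\|\psi\|_{L^2(\mu_X)}|$ are at most $C\|Y-X\|/\varrho$ for unit $\psi\in\mathbb P_{t+1}$. This is the first part of (iii). For the second part, write

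$$g(Y)-g(X)=G_X(p_Y-p_X)+(G_Y-G_X)p_Y$$

and use (i), (ii), (4) and $\|\nabla p_Y\|_\infty\le Ct$.

For (iv), take $Y=\exp_Xv$ in $f(Y)-f(X)=\langle p_X,p_Y-p_X\rangle+\frac12\|p_Y-p_X\|_2^2$. Estimate the first term by (4) and (5) with $\psi=p_X$, and the second by (ii). ∎

**Lemma 3.2.** *Let $n\le\infty$. Suppose that Algorithm 1 performs the iterations $k<n$, with $X_k\in\mathcal G_{1/2}$ and $\|s_k\|\le\varrho$. Then, for $k<n$:*

(i) *$\Delta_k\ge\min\{\Delta_0,ct^{-2}\|g_k\|\}$, and hence $h_k\ge\min\{\Delta_0/\|g_k\|,ct^{-2}\}$;*

(ii) *the accepted steps with indices in $[k,n)$ have total length at most $Ct^2\sqrt{F_k}$;*

(iii) *the implication (7) holds.*

*Proof.* We have $\frac12h_k\|g_k\|^2\le\mathrm{Pred}_k\le h_k\|g_k\|^2$. By Lemma 3.1, there is $h_*=ct^{-2}$ such that $h_k\le h_*$ implies $\rho_k\ge\eta_2$ and $\|g_{k+1}\|\le\gamma_3\|g_k\|$.

We prove (i) by induction. If $\Delta_k\le h_*\|g_k\|$, then $h_k\le h_*$. Thus $\Delta_{k+1}\ge\min\{\bar\Delta,\gamma_3\Delta_k\}$, and the bound is inherited. Otherwise,

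$$\|g_{k+1}\|\le\|g_k\|+Ct^2\Delta_k\le Ct^2\Delta_k\le Ct^2\Delta_{k+1}/\gamma_4.$$

For (ii), note that $\phi_k=\sqrt{F_k}\le1$ is non-increasing. Put $\chi_k=\min\{\Delta_0,t^{-2}\phi_k\}=\min\{\bar\Delta,t^{-2}\phi_k\}$. An accepted step satisfies

$$F_k-f(X_{k+1})\ge\tfrac12\eta_1h_k\|g_k\|^2\ge c\|s_k\|^2, \tag{8}$$

so $\|s_k\|\le\min\{\bar\Delta,C\phi_k\}\le Ct^2\chi_k$. The left side of (8) is at least $c\phi_k\chi_k$, by the following three cases.

- If $f(X_k)\ge F_k/4$, use (i) and $\|g_k\|\ge\phi_k/2$.
- If $f(X_{k+1})\le F_k/2$, the claim is immediate.
- Otherwise, Lemma 3.1(ii) gives $\|s_k\|\ge c\phi_k/t$, and we use the last bound in (8).

Consequently $\sqrt{f(X_{k+1})}\le\Psi(\phi_k)$, where $\Psi(\phi)=\phi-c\min\{\Delta_0,t^{-2}\phi\}$ is increasing.

Suppose that the iterations $k,\dots,k'-1$ contain exactly $M+1$ accepted steps. Every value entering $F_{k'}$ was produced by one of them, so $\phi_{k'}\le\Psi(\phi_k)$. These steps have total length at most $Ct^2\chi_k\le Ct^2(\phi_k-\phi_{k'})$. Summing over such blocks, and adding a possible incomplete last block, proves (ii).

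For (iii), suppose that $A_{N,t}(X_k)>\epsilon$ and that $m$ steps were accepted before iteration $k$. Iterating $\Psi$ gives $m\le C(\Delta_0^{-1}+t^2\log(1/\epsilon))$. By (i),

$$\Delta_0\gamma_2^m\gamma_1^{k-m}\ge\Delta_k\ge c\Delta_0t^{-2}\sqrt\epsilon.$$

Hence $k\le Cm+C\log(t/\epsilon)$. ∎

**Lemma 3.3.** *There is $c_1>0$ with the following properties.*

(i) *If the hypothesis of Lemma 3.2 holds for a finite $n\ge0$, $X_n\in\mathcal G_{1/3}$ and $\sqrt{F_n}\le c_1t^{-2}\varrho$, then the run is successful.*

(ii) *If an iterate $X_n$ of (6) lies in $\mathcal G_{1/4}$ and $\|p_{X_n}\|_2\le c_1t^{-2}\varrho$, then the iterates with $k\ge n$ lie in $\mathcal G_{1/3}$, converge, and satisfy $\|p_{X_{k+1}}\|_2\le(1-h/4)\|p_{X_k}\|_2$.*

*Proof.* (i) As long as $X_n,\dots,X_k\in\mathcal G_{1/2}$, the corresponding trial steps have length at most $Ct\sqrt{F_n}\le\varrho$. Lemma 3.2(ii) gives $\|X_{k+1}-X_n\|\le Cc_1\varrho$, so $X_{k+1}\in\mathcal G_{1/2}$ for small $c_1$. By induction, Lemma 3.2 applies to the whole run. If the run stops, it stops at a design by Lemma 3.1(i).

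(ii) Suppose that $X_k\in\mathcal G_{1/3}$ and $\|p_{X_k}\|_2\le c_1t^{-2}\varrho$. Lemma 3.1 and (5) give

$$\|p_{X_{k+1}}-(I-hG_{X_k}^*G_{X_k})p_{X_k}\|_2\le Ct^{2+d/2}h^2\|g(X_k)\|^2\le Cc_1h\|p_{X_k}\|_2.$$

Since $\|I-hG_{X_k}^*G_{X_k}\|\le1-h/2$, the contraction follows. The step lengths therefore sum to at most $Ct\|p_{X_n}\|_2\le Cc_1\varrho$, which closes the induction. ∎

### 3.2 Moments of the sampling error

Let $K\ge2$ be a power of two with $C_0\log(t/\delta)\le K\le2C_0\log(t/\delta)$, where $C_0$ is large. Put

$$\xi=\Pi_{Kt}(\mu_{X_0}-\omega),\qquad\sigma=\big((Kt)^d/N\big)^{1/2}.$$

By taking $C_1$ large in (2), we make both $K^9\sigma$ and $K^{3d+4}t^d/N$ as small as we wish.

Let $\mathcal Q_m$ consist of the random variables that are polynomials of degree at most $m$ in the coefficients of $\xi$. Write $\|Q\|_{(r)}=(\mathbb E|Q|^r)^{1/r}$.

**Lemma 3.4.** *Let $1\le m\le K$.*

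(i) *If $Q\in\mathcal Q_m$ and $2\le r\le2K$, then $\|Q\|_{(r)}\le2r^m\|Q\|_{(2)}$.*

(ii) *If $Q_i\in\mathcal Q_{m_i}$, $m_i\ge1$ and $m_1+\dots+m_r=m$, then*

$$\|Q_1\cdots Q_r\|_{(2)}\le2^{r-1}\Big(\frac{m!}{m_1!\cdots m_r!}\Big)^4\prod_i\|Q_i\|_{(2)}.$$

*Proof.* Let $Q,Q'$ be any functions of $x_1,\dots,x_N$ that are polynomials of degree at most $K^3t$ in each point, and put $B=D_{K^3t}$. Let $Q=\sum_IQ_I$ be the orthogonal Hoeffding decomposition. Thus $Q_I$ depends only on the points indexed by $I$ and has mean zero in each of them. We claim that

$$\mathbb E\,Q^2Q'^2\le\sum_{I,J}4^{|I\triangle J|}(3B)^{|I\cap J|}\,\mathbb EQ_I^2\;\mathbb EQ_J'^2. \tag{9}$$

We use induction on $N$, the case $N=0$ being trivial. Write $Q=a+u$ and $Q'=b+v$, where $a=\mathbb E_NQ$, $b=\mathbb E_NQ'$, and $\mathbb E_N$ integrates over $x_N$. By (3),

$$\begin{aligned}\mathbb E_NQ^2Q'^2&=a^2b^2+2ab\,\mathbb E_Nuv+\mathbb E_N(av+bu+uv)^2\\&\le a^2b^2+4a^2\mathbb E_Nv^2+4b^2\mathbb E_Nu^2+3B\,\mathbb E_Nu^2\,\mathbb E_Nv^2.\end{aligned}$$

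Now $\mathbb E_Nu^2$ and $\mathbb E_Nv^2$ are the sums of squares of the harmonic coefficients of $u$ and $v$ in the variable $x_N$. Applying the induction hypothesis to each product of two squares proves (9).

Take $Q=Q'\in\mathcal Q_n$ with $n\le K^2$. Then $Q_I=0$ for $|I|>n$, and by symmetry $\mathbb EQ_I^2$ depends only on $|I|$. A uniformly chosen set $J$ of a given size at most $n$ contains a fixed set $S$ with probability at most $(n/N)^{|S|}$. So the average of $(3B)^{|I\cap J|}$ over such $J$ is at most

$$\sum_{S\subseteq I}(3Bn/N)^{|S|}\le e^{3Bn^2/N}\le4.$$

Thus (9) yields

$$\|Q\|_{(4)}\le2^{n+1/2}\|Q\|_{(2)}\qquad(Q\in\mathcal Q_n,\ n\le K^2). \tag{10}$$

For $Q\in\mathcal Q_m$ and $r=2,4,8,\dots,K$, apply (10) to $Q^{r/2}$. This gives $\|Q\|_{(2r)}\le2^{m+1/r}\|Q\|_{(r)}$. Hence $\|Q\|_{(r)}\le2(r/2)^m\|Q\|_{(2)}$ for powers of two up to $2K$, and (i) follows by rounding $r$ up.

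It suffices to prove (ii) for two factors with $m_2\le m_1$. Interpolation between the exponents $2$ and $4$ gives $\|Q_1\|_{(2m/m_1)}\le(2^m)^{2m_2/m}\|Q_1\|_{(2)}$. By Hölder's inequality and (i),

$$\|Q_1Q_2\|_{(2)}\le2(8m/m_2)^{m_2}\|Q_1\|_{(2)}\|Q_2\|_{(2)}.$$

Since $m/m_2\ge2$, we have $(8m/m_2)^{m_2}\le(m/m_2)^{4m_2}\le\binom m{m_2}^4$. ∎

### 3.3 Expansion of the trajectory

In this subsection, $h$ is any fixed number in $(0,1/(2\lambda_t)]$. No constant depends on it.

Let $L_a$ run over the rotation fields $x^i\partial_l-x^l\partial_i$, $i<l$. They are skew-adjoint, preserve each $\mathbb P_n$, commute with $\mathcal L$, and satisfy $\sum_aL_a\psi\,L_a\psi'=\nabla\psi\cdot\nabla\psi'$. For $q_1,\dots,q_j\in\mathbb P_t$, define

$$\Gamma(q_1,\dots,q_j)\psi=\frac{(-h)^j}{j!}\sum_{a_1,\dots,a_j}(L_{a_1}q_1)\cdots(L_{a_j}q_j)\,L_{a_1}\cdots L_{a_j}\psi.$$

This operator and its adjoint raise degrees by at most $jt$. The construction commutes with rotations, since a rotation acts on the family $(L_a)$ by an orthogonal matrix.

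We have $\exp_xv=e^{R}x$ with $R=vx^{\mathrm T}-xv^{\mathrm T}$. For fixed $x$ and $v=-h\nabla q(x)$, the vector field $y\mapsto Ry$ is $-h\sum_a(L_aq)(x)L_a$. Hence every polynomial $\psi$ has the uniformly convergent expansion

$$\psi\big(\exp_x(-h\nabla q(x))\big)=\psi(x)+\sum_{j\ge1}\big(\Gamma(\underbrace{q,\dots,q}_{j})\psi\big)(x). \tag{11}$$

Since $\sum\|L_{a_1}\cdots L_{a_j}\psi\|_2^2=\|\mathcal L^{j/2}\psi\|_2^2$, the Cauchy-Schwarz inequality gives, for $\psi\in\mathbb P_n$ and $u\in L^2(\omega)$,

$$|\langle u,\Gamma(q_1,\dots,q_j)\psi\rangle|\le h^j(Cn)^{j-1}\Big\|u\prod_{i=1}^j|\nabla q_i|\Big\|_2\|\nabla\psi\|_2. \tag{12}$$

Formula (11) describes how a gradient step moves the empirical measure. We sort its terms by their order in $\xi$. Call $(m_0,\dots,m_j)$ *admissible* if $j\ge1$, $m_0\ge0$ and $m_1,\dots,m_j\ge1$. Its order is the sum of its entries.

Set $u_k^0=1$, $u_0^1=\xi$, and $u_0^m=0$ for $m\ge2$. For $1\le m\le K$, define $p_k^m=\Pi u_k^m$ and

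$$u_{k+1}^m=(I-h\mathcal L\Pi)u_k^m+hb_k^m,\qquad h\langle b_k^m,\psi\rangle=\sum\big\langle u_k^{m_0},\Gamma(p_k^{m_1},\dots,p_k^{m_j})\psi\big\rangle. \tag{13}$$

The sum runs over the admissible tuples of order $m$ other than $(0,m)$, so it involves only lower orders. The omitted tuple accounts for the term $-h\mathcal L\Pi u_k^m$.

By induction, $u_k^m\in\mathbb P^0_{(K+m)t}$, its values belong to $\mathcal Q_m$, and rotating $X_0$ rotates $u_k^m$. For a random scalar or vector field $v$, write $[v]=(\mathbb E\|v\|_2^2)^{1/2}$. If $v$ rotates with $X_0$, then

$$\mathbb E|v(x)|^2=[v]^2\quad\text{for every }x\in\mathbb S^d. \tag{14}$$

**Lemma 3.5.** *Put*

$$W_m=\sup_k\|u_k^m\|_\infty+\sup_k\|p_k^m\|_\infty+t\sum_{k\ge0}he^{kh}\|\nabla p_k^m\|_\infty.$$

*With probability at least $1-\delta$, we have $W_m\le\kappa^m/K$ for $m=1,\dots,K$, where $\kappa=CK^9\sigma$.*

*Proof.* Let $w_k=e^{-kh}(kh+t^{-2})^{-1}(1+kh)^{-1}$. Then $hw_k\le1$, and

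$$\sum_khe^{kh}w_k\le CK,\qquad\sum_{i<k}hw_iw_{k-1-i}\le CKw_k,\qquad\max_{2\le\lambda\le\lambda_t}\lambda(1-h\lambda)^k\le Cw_k. \tag{15}$$

The first bound follows by comparison with an integral, since $\log t\le K$. The second follows from the first, because one of $i$ and $k-1-i$ is at least $(k-1)/2$. For the third, use $(1-h\lambda)^k\le e^{-kh}e^{-kh\lambda/2}$.

Let $U_m$ be the least number such that

$$[u_0^m]+\sum_k[u_{k+1}^m-u_k^m]\le U_m,\qquad[\nabla p_k^m]\le U_mw_k/t\quad(k\ge0).$$

Each harmonic coefficient of $\xi$ of degree $1,\dots,Kt$ has second moment $1/N$. Thus $[\xi]\le C\sigma$ and

$$[\mathcal L^{-1/2}\Pi\xi]^2\le\frac CN\sum_{n=1}^tn^{d-3}\le C\sigma^2/t^2.$$

Since $b_k^1=0$, (15) gives $[\nabla p_k^1]\le C\sigma w_k/t$ and $[u_{k+1}^1-u_k^1]\le C\sigma hw_k$. So $U_1\le CK\sigma$.

Let $m\ge2$, and apply (12) with $n=2Kt$ to each term of $b_k^m$. At each point $x$, expand $|u_k^{m_0}|^2\prod_i|\nabla p_k^{m_i}|^2$ in Cartesian components, and use Lemma 3.4(ii) and (14). Each tuple has $r\ge2$ nonzero entries, and $j\le r$. Since $hw_k\le1$, we obtain $[\mathcal L^{-1/2}b_k^m]\le V_mw_k/t$, where

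$$V_m=\sum_{r\ge2}(CK)^{r-1}\sum_{\substack{m_1+\dots+m_r=m\\m_i\ge1}}\Big(\frac{m!}{m_1!\cdots m_r!}\Big)^4U_{m_1}\cdots U_{m_r}.$$

Now $p_k^m=\sum_{i<k}h(I-h\mathcal L)^{k-1-i}\Pi b_i^m$, so (15) gives $[\nabla p_k^m]\le CKV_mw_k/t$. By (13),

$$[u_{k+1}^m-u_k^m]\le Cht[\nabla p_k^m]+ChKt[\mathcal L^{-1/2}b_k^m]\le CKV_mhw_k.$$

Therefore $U_m\le CK^2V_m$. The numbers $\tilde U_m=U_m/(m!)^4$ thus satisfy

$$\tilde U_m\le\sum_{r\ge2}(CK^3)^{r-1}\sum_{m_1+\dots+m_r=m}\tilde U_{m_1}\cdots\tilde U_{m_r}.$$

Unfolding this recursion gives a sum over plane rooted trees with $m$ leaves in which every internal vertex has at least two children. Each tree contributes $(CK^3)^{m-1}U_1^m$. Such trees have at most $2m-2$ edges, so there are at most $C^{m-1}$ of them. Since $m!\le K^{m-1}$, we conclude that

$$U_m\le K^{-7}(CK^8\sigma)^m.$$

We now pass to the maximum norm. Let $v$ be $u_0^m$, an increment $u_{k+1}^m-u_k^m$, the image of one of these under $\Pi$, or $\nabla p_k^m$. Each component $v_l$ lies in $\mathbb P_{2Kt}$. Applying (3) to $v_l^{K/2}$, and then Lemma 3.4(i) and (14), we get

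$$\mathbb E\|v_l\|_\infty^K\le D_{K^2t}\int\mathbb E|v_l|^K\,d\omega\le D_{K^2t}\,(2K^m[v])^K.$$

Here $D_{K^2t}^{1/K}\le C$. Minkowski's inequality gives $\|W_m\|_{(K)}\le CK^mU_m\le K^{-7}(CK^9\sigma)^m$. By Markov's inequality, the probability that $W_m>4\|W_m\|_{(K)}$ for some $m\le K$ is at most $K4^{-K}\le\delta$. ∎

Put $\zeta=c_0t^{-5-d/2}$, where $c_0$ is a small constant fixed in Section 3.4.

**Lemma 3.6.** *With probability at least $1-\delta$, there are $\bar p_k\in\mathbb P_t^0$ such that the sequence*

$$\bar X_0=X_0,\qquad\bar X_{k+1}=\exp_{\bar X_k}(-hG_{\bar X_k}\bar p_k)$$

*satisfies*

$$\bar X_k\in\mathcal G_{1/8},\qquad\|p_{\bar X_k}-\bar p_k\|_2\le\zeta^2\quad(k\ge0),\qquad t\sum_khe^{kh}\|\nabla\bar p_k\|_\infty\le1. \tag{16}$$

*Proof.* We work on the event of Lemma 3.5, where $\kappa$ is as small as we wish. Put $\bar u_k=\sum_{m=1}^Ku_k^m$ and $\bar p_k=\Pi\bar u_k$. The last bound in (16) is immediate, and $\|\bar u_k\|_\infty,\|\bar p_k\|_\infty\le2\kappa$.

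Consider the signed measures $e_k=\mu_{\bar X_k}-(1+\bar u_k)\omega$. They have total variation at most $3$, and $\Pi_{Kt}e_0=0$. By (11) and (13),

$$\int\psi\,d(e_{k+1}-e_k)=\sum_{j\ge1}\int\Gamma(\underbrace{\bar p_k,\dots,\bar p_k}_{j})\psi\,de_k+R_k(\psi). \tag{17}$$

Here $R_k(\psi)$ is the sum of $\langle u_k^{m_0},\Gamma(p_k^{m_1},\dots,p_k^{m_j})\psi\rangle$ over the admissible tuples of order greater than $K$ whose entries are at most $K$.

Let $\psi\in\mathbb P_{Kt}$ and $\|\psi\|_2=1$. By (12),

$$\sum_k\|\Gamma(p_k^{m_1},\dots,p_k^{m_j})\psi\|_2\le\prod_{i=1}^j(CKW_{m_i})\le(C\kappa)^{m_1+\dots+m_j}.$$

With $j$ copies of $\bar p_k$, the same sum is at most $(C\kappa)^j$. There are at most $2^n$ admissible tuples of order $n$, so $\sum_k|R_k(\psi)|\le(C\kappa)^K$.

Put $E_i=\sup_k\|\Pi_{it}e_k\|_2$. By (3), $E_i\le C(it)^{d/2}$ for all $i\ge1$. Summing (17) over $k$ gives

$$E_i\le\sum_{j\ge1}(C\kappa)^jE_{i+j}+(C\kappa)^K\qquad(1\le i\le K).$$

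Let $S=\sup_{i\ge1}4^{-i}E_i<\infty$, and take $C\kappa\le1/12$. For $i\le K$ we get $4^{-i}E_i\le S/2+4^{-K}$. For $i>K$ we have $4^{-i}E_i\le C4^{-K}(Kt)^{d/2}$. Hence

$$E_3\le64S\le C4^{-K}(Kt)^{d/2}.$$

For large $C_0$, this gives $\|p_{\bar X_k}-\bar p_k\|_2=\|\Pi e_k\|_2\le\zeta^2$.

If $\psi\in\mathbb P_{t+1}$ and $\|\psi\|_2=1$, then $\psi^2\in\mathbb P_{3t}$ and $\|\psi^2\|_2\le Ct^{d/2}$. So both $|\int\psi^2d\mu_{\bar X_k}-1|$ and $\|p_{\bar X_k}\|_\infty$ are at most $2\kappa+Ct^{d/2}E_3\le1/8$. Thus $\bar X_k\in\mathcal G_{1/8}$. ∎

### 3.4 Global convergence

Put $\Theta=3\log(1/\zeta)$. As $c_0\to0$, we have $\Theta\to\infty$ and $c_0\Theta^2/t\to0$, uniformly in $t\ge2$. We fix $c_0$ small enough for the proofs of Lemma 3.7 and Theorem 3.2(a). The constants $C$ in those two proofs do not depend on it.

**Lemma 3.7.** *Let $\zeta^2\le h\le1/(2\lambda_t)$ and $n=\lceil\Theta/h\rceil$, and suppose that (16) holds. Let $m\le n$, and let the configurations $Z_0=X_0,Z_1,\dots,Z_m$ satisfy*

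$$\|Z_{i+1}-\exp_{Z_i}(-h\,g(Z_i))\|\le h\zeta\qquad(i<m). \tag{18}$$

*Then $Z_m\in\mathcal G_{1/4}$. If $m=n$, then also $\|p_{Z_n}\|_2\le\frac12c_1t^{-2}\varrho$.*

*Proof.* Put $z_i=Z_i-\bar X_i$ and $\ell_i=t\|\nabla\bar p_i\|_\infty+1/\Theta$, so that $\sum_{i<n}h\ell_i\le3$. We show by induction that

$$\|z_i\|\le t^{-3-d/2}/\Theta. \tag{19}$$

This implies $Z_i\in\mathcal G_{1/4}$ by Lemma 3.1(iii).

Assume (19) up to index $i<m$. Write $G=G_{Z_i}$ and $q=p_{Z_i}-\bar p_i$. By Lemma 3.1, (3) and (16),

$$\|q-G^*z_i\|_2\le\frac{C\|z_i\|}{t\Theta}+\zeta^2,\qquad\|\nabla q\|_\infty\le Ct^{1+d/2}(t\|z_i\|+\zeta^2)\le\frac C\Theta.$$

The two steps $v=-hGp_{Z_i}$ and $\bar v=-hG_{\bar X_i}\bar p_i$ differ by $-hGq-h(G-G_{\bar X_i})\bar p_i$. Using (4) for the components of $\nabla\bar p_i$, we find

$$\|v-\bar v+hGG^*z_i\|\le Ch\ell_i\|z_i\|+Ch\zeta.$$

In particular, $\|v-\bar v\|\le C\|z_i\|+Ch\zeta$.

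Each of the $N$ components of $v$ and $\bar v$ has length at most $Ch\ell_i$. Moreover, $\|I-hGG^*\|\le1$ by Lemma 3.1(i). Hence (5) and (18) give

$$\|z_{i+1}\|\le(1+Ch\ell_i)\|z_i\|+Ch\zeta.$$

Iterating from $z_0=0$ yields $\|z_{i+1}\|\le C\Theta\zeta$. This implies (19) at index $i+1$ for small $c_0$.

Finally, (16) gives $\|\bar p_n\|_2\le\|\nabla\bar p_n\|_\infty\le e^{-\Theta}/h\le\zeta$. If $m=n$, then

$$\|p_{Z_n}\|_2\le\zeta+\zeta^2+Ct\Theta\zeta\le C(c_0\Theta/t)\,t^{-2}\varrho\le\tfrac12c_1t^{-2}\varrho.\qquad∎$$

**Theorem 3.1.** *Under Assumption 3.1, the following holds with probability at least $1-\delta$. The gradient descent iterates (6) lie in $\mathcal G_{1/2}$ and converge to a spherical $t$-design. Moreover, $A_{N,t}(X_k)\le\epsilon$ for all $0<\epsilon\le1/2$ and $k\ge Ct^2\log(t/\epsilon)$.*

*Proof.* Apply Lemmas 3.6 and 3.7 with $h=1/(2\lambda_t)$ and $Z_i=X_i$. The iterates up to $n\le Ct^2\log t$ lie in $\mathcal G_{1/4}$, and Lemma 3.3(ii) applies from $X_n$ on. ∎

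**Theorem 3.2.** *Under Assumption 3.1, consider Algorithm 1 in one of the following settings.*

(a) *It starts from the random points, and $\bar\Delta\le ct^{-7-d/2}$.*

(b) *It starts from the result of at least $Ct^2\log t$ steps of (6) applied to the random points, and $\bar\Delta=\infty$.*

(c) *It starts from the random points, $\bar\Delta=\infty$, and $N\ge Ct^{2d+6}/\delta$.*

*In each setting, with probability at least $1-\delta$, the run is successful simultaneously for all choices of the scalars $\alpha_k$. That is, its iterates lie in $\mathcal G_{1/2}$, converge to a spherical $t$-design, and satisfy (7).*

*Proof.* (a) Take $h=\zeta^2$ and work on the event of Lemma 3.6, which does not depend on the $\alpha_k$. Assume $\bar\Delta\le c_0t^{-2}\zeta$. Then all trial steps have length at most $\varrho$.

Join the iterates into a curve $Z(\theta)$. An accepted iteration $k$ occupies a time interval of length $h_k$, during which the curve traverses $\exp_{X_k}(-rg_k)$ for $0\le r\le h_k$. We call $X_k$ *current* during that interval. If the algorithm stops, the curve stays at the last iterate. Put $Z_i=Z(ih)$.

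We prove by induction on $i\le n$ that the curve reaches time $ih$, that all iterates met up to that time lie in $\mathcal G_{1/3}$, and that $Z_0,\dots,Z_i$ satisfy (18). This is clear for $i=0$. Suppose it holds for some $i<n$. Then $Z_i\in\mathcal G_{1/4}$ by Lemma 3.7.

The iterate current at time $ih$ is within $\bar\Delta$ of $Z_i$. While the current iterate lies in $\mathcal G_{1/2}$, the speed of the curve is $\|g_k\|\le\|\nabla p_{X_k}\|_\infty\le t$. Taking the iterates in order, we see that each one current during $[ih,(i+1)h]$ is within $\bar\Delta+th$ of $Z_i$, and hence lies in $\mathcal G_{1/3}$.

The time $(i+1)h$ is reached. Otherwise Lemma 3.2(i) would hold for an infinite run. It excludes an infinite string of rejections and bounds $h_k$ away from zero, which is a contradiction.

On $[ih,(i+1)h]$, apart from the corners of the curve, Lemma 3.1(iii) gives

$$\|Z'(\theta)+g(Z_i)\|\le t\|s_k\|+\|g_k-g(Z_i)\|\le Ct^2(\bar\Delta+th).$$

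By (5), $\|\exp_{Z_i}(-hg(Z_i))-Z_i+hg(Z_i)\|\le h^2t^2$. So the left side of (18) is at most $Cht^2(\bar\Delta+th)\le Cc_0h\zeta\le h\zeta$. This completes the induction.

Let $X_k$ be current at time $nh$. The iterates entering $F_k$ are within $(M+1)\bar\Delta$ of $Z_n$. By Lemmas 3.1(ii) and 3.7,

$$\sqrt{F_k}\le\|p_{Z_n}\|_2+Ct\bar\Delta\le c_1t^{-2}\varrho.$$

Lemma 3.3(i) shows that the run is successful.

(b) By the proof of Theorem 3.1, the starting configuration lies in $\mathcal G_{1/3}$ and has $\|p\|_2\le c_1t^{-2}\varrho$. Apply Lemma 3.3(i) with $n=0$.

(c) We have $\mathbb E\|\Pi_{3t}(\mu_{X_0}-\omega)\|_2^2\le Ct^d/N$. By Markov's inequality, this norm is at most $ct^{-2}\varrho$ with probability at least $1-\delta$, where $c$ is as small as we wish. As at the end of the proof of Lemma 3.6, this implies $X_0\in\mathcal G_{1/3}$. Apply Lemma 3.3(i) with $n=0$. ∎

## 4 Concluding remarks

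Although (1) is non-convex, gradient descent finds its global minimum from random points once $N$ exceeds the necessary order $t^d$ by a power of $\log t$. The same holds for the trust region method with RBB step-size under either safeguard in Theorem 3.2(a) and (b). In these settings, with high probability, the singular value test is passed at every iterate and at the limit.

The results do not cover the size $N=(t+1)^2$ used in the experiments of [9], and the logarithmic exponent has not been optimized. The radius bound in Theorem 3.2(a) is very small, so it restricts the RBB steps until the residual is already small. Without a safeguard, we have proved success only for $N$ of order $t^{2d+6}$. It remains open whether unrestricted RBB steps succeed under (2), and whether $Ct^d$ random points suffice for gradient descent.
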